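\documentclass[final,3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Fb}{\bar F}
\biboptions{sort&compress}

\begin{document}
\begin{frontmatter}

\title{How much setup-time variability can help or hurt in batch-service server farms with fixed spare capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Simulations suggest that a server farm which turns off idle servers responds faster when its setup times have a larger coefficient of variation (CV). We determine how far this is true for the M/M/$c$/SET--BATCH queue, in which the longest remaining setup is cancelled when fewer servers are needed. For every batch size $b$ and every non-integer spare capacity $\delta=c(1-\rho)$, we give a formula for the mean response time that is accurate up to a factor depending only on $b$ and $\delta$. It holds for every number of servers and every setup distribution with finite mean. For non-integer $\delta>1$, we deduce the best and worst orders of the response time for a given mean setup time $m$ and a given bound on the CV. With time measured in mean service times and no bound on the CV, the worst order is $1+m/\sqrt c+(m/c)^{1+1/\lfloor\delta\rfloor}$, whereas deterministic setups give $1+m/\sqrt c$. The lower bound also holds for integer $\delta\ge1$. Hence, as $m$ grows, variable setups can be worse than deterministic ones by an unbounded factor.
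\end{abstract}

\begin{keyword}
Queueing analysis \sep Setup times \sep Batch services \sep Extremal distributions \sep Many-server queues
\end{keyword}
\end{frontmatter}

\section{Introduction}

A data center saves energy by turning off idle servers, and pays for it with the setup time needed to restart them. Setups can be hundreds of times longer than services, so their distribution matters. Yet exact results for multi-server systems assume exponential setups, and the tight bounds we know of assume deterministic ones.

The most closely related work is that of Le-Anh and Phung-Duc \cite{LP}. They introduce the M/M/$c$/SET--BATCH queue, in which jobs are served in batches of size $b$ and a surplus setup is removed by cancelling the one with the largest remaining time. They compare deterministic, Erlang, exponential and hyperexponential setups numerically, and find that performance improves as the CV grows. We ask how large this improvement can be, and whether it can reverse.

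Let $F$ be the setup distribution, with finite mean $m$, and let $\Fb=1-F$. Measure time in mean service times, and let $\delta=c(1-\rho)$ be the spare capacity. For non-integer $\delta$ and $k=\lceil\delta\rceil$, we prove that the mean response time satisfies
\begin{equation}\label{eq:main}
\E[W]\asymp\frac1c\left(\Phi+\frac1\Phi\int_0^\infty t\,\Fb(t)^k\,dt\right),
\qquad
\Phi=c+\int_0^\infty\frac{\Fb(t)^k}{F(t)+c^{-1/2}}\,dt .
\end{equation}
The implied constants depend on $b$ and $\delta$, but not on $c$ or $F$.

The formula separates two effects. Variability helps through the lower tail of $F$, because cancellation keeps short setups and discards long ones. It hurts through the upper tail, because $k$ simultaneous long setups overload the system, and nothing is cancelled while the queue is long. Our contributions are the following.

1. We prove (\ref{eq:main}). For integer $\delta$ we obtain upper and lower bounds of the same form, which need not match (Theorem~\ref{thm:law}).

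2. We find the order of the response time for the four families compared in \cite{LP}, for every fixed $\delta$ (Table~\ref{tab}).

3. For non-integer $\delta>1$, we find the best and worst orders over all distributions with mean $m$ and CV at most $v$ (Theorem~\ref{thm:range}). The worst case exceeds the deterministic one by a large factor exactly when $v\gg c^{1/4}$ and $m\gg c^{1+\lfloor\delta\rfloor/2}$.

4. In every fixed system with $\delta\ge1$, we construct setups whose response time grows at least as $m^{1+1/\lfloor\delta\rfloor}$, while that of deterministic setups grows as $m$. For non-integer $\delta$, hyperexponential setups suffice.

Section~\ref{sec2} reviews earlier work and Section~\ref{sec3} defines the model. Section~\ref{sec4} analyzes a regenerative cycle, and Section~\ref{sec5} derives the response time. Section~\ref{sec6} gives examples and extremal distributions, and Section~\ref{sec7} concludes.

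\section{Related works}\label{sec2}

\subsection{Single-server and exponential setups}
Welch \cite{Welch} solved the M/G/1 queue with general setups. Its mean delay increases with the variance of the setup time. For several servers and exponential setups, approximations are given in \cite{GHA} and exact algorithms in \cite{GDHS,PD}. Batch services are added in \cite{LP}.

\subsection{Deterministic and general setup times}
Williams et al.\ \cite{W22,W25} treat deterministic setups with $b=1$. They show that the mean queue length has order $m\sqrt{c\rho}+1/(1-\rho)$ when $m$ and $c\rho$ are at least 100. Their constants are absolute, while ours depend on $\delta$, so our result does not contain theirs. We follow them in combining renewal--reward with martingales between stopping times, and the scale $\sqrt c$ of the shortage of servers already appears in their work. Hong and Scully \cite{HS} allow general setups that are never cancelled. They bound the suboptimality of the Gittins policy in terms of the first two moments of the setup time.

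\subsection{Spare servers and two-moment bounds}
In queues without setups, the number of spare servers determines how many long \emph{services} are needed to cause a long delay \cite{SW,FK}. The power $\Fb^k$ in (\ref{eq:main}) is the counterpart of this principle for setups. Gupta et al.\ \cite{GHDZ} show that two moments of the service time do not determine the M/G/$c$ delay, and Theorem~\ref{thm:range} asks their question for setup times. Letting $c$ grow with $\delta$ fixed is the non-degenerate slowdown regime of Atar \cite{Atar}.

\section{Model}\label{sec3}

\subsection{M/M/$c$/SET--BATCH with general setup times}
Jobs arrive as a Poisson process of rate $\lambda$. They are served in order of arrival, in batches of exactly $b$, by $c$ servers. Batch service times are exponential with mean 1. Let $Z(t)$ be the number of jobs divided by $b$, let $N(t)=\lfloor Z(t)\rfloor$, and let $n(t)$ be the number of busy servers. There are $\min(N,c)-n$ \emph{pending} setups. The rules are those of \cite[Section~3.1]{LP}.
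\begin{itemize}
\item When $N$ increases to a value at most $c$, a setup starts. Its length is called its \emph{mark}. Marks are i.i.d.\ with distribution $F$ on $[0,\infty)$ and mean $m<\infty$, independently of arrivals and services.
\item When a setup finishes, its server takes a waiting batch.
\item When a service finishes, the server takes a waiting batch if there is one, and turns off otherwise. If this leaves more pending setups than waiting batches, the setup with the largest remaining time is cancelled.
\end{itemize}

\subsection{Notation}
Put $r=\lambda/b$, $\rho=r/c\in(0,1)$, and
\[
\delta=c-r,\qquad k=\lceil\delta\rceil,\qquad k'=\lfloor\delta\rfloor+1,\qquad h=c-n .
\]
Thus $k=k'$ unless $\delta$ is an integer, and $k'\le c$. The process $Z$ jumps by $1/b$ at rate $\lambda$ and by $-1$ at rate $n$. Its drift is
\begin{equation}\label{eq:drift}
r-n=h-\delta\ge(c-Z)^+-\delta .
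\end{equation}
Immediately after any decrease of $n$, we have $n=N$. By Little's law, $\E[W]=\E[Z]/r$, where $\E[Z]$ is the long-run average of $Z$.

We write $x\lesssim y$ if $x\le Cy$ for a constant depending only on $b$ and $\delta$, and $x\asymp y$ if also $y\lesssim x$. The letters $C$ and $\gamma$ denote positive constants of this kind, which may change from line to line. Since $r\ge k'-\delta>0$, we have $r\asymp c$.

\section{The regenerative cycle}\label{sec4}

\subsection{Cycles and excursions}
Let $\ell=\min(c,\lceil\sqrt c+\delta\rceil)$. A \emph{cycle} starts in the state $Z=n=c-\ell$, in which no setup is pending. It ends at the first return to this state after $Z$ has reached $c+\ell$. Cycles are i.i.d. Let $L$ be the length of a cycle, let $\Lambda=\int_0^LZ(t)\,dt$, and let $M$ be the maximum of $h$ over the cycle.

An \emph{excursion} is a maximal interval on which $Z\ge c$. After it has begun, no setup starts or is cancelled until it ends. For an excursion $e$, let $\kappa_e(t)$ be the number of setups pending at its beginning whose remaining time exceeds $t$. At age $t$ of the excursion, the drift of $Z$ is $\kappa_e(t)-\delta$.

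For $\ell\le U\le c$, let $\cE(U)$ be the set of excursions of the cycle that reach $c+U$, and let $q(U)=\E|\cE(U)|$.

\begin{lemma}\label{lem:cycle}
The following bounds hold uniformly, even conditionally on all marks.
\begin{enumerate}
\item[(a)] From any stopping time in the cycle, the number of further members of $\cE(\ell)$ has a geometric tail, and the expected number of further starts is $\lesssim c^{3/2}$.
\item[(b)] The expected time in the cycle with $Z<c$ is $\lesssim1$, and $\Prob(M>x\sqrt c)\lesssim e^{-x}$.
\item[(c)] $q(\ell)\asymp1$, and $q(U)\gtrsim (U'/U)\,q(U')$ for $\ell\le U'\le U\le c$.
\end{enumerate}
\end{lemma}
The proof is in \ref{app:cycle}.

\subsection{Setups carried by a high excursion}
Informally, the setups with remaining time above $t$ form a queue with arrival rate $r\Fb(t)$ and cancellation rate close to $r$. One therefore expects about $1/F(t)$ of them, up to a cap of order $\sqrt c$. The difficulty is that high excursions are rare and are favored by pending setups. The next lemma shows that this bias costs only a constant, provided the height is matched to $t$.

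\begin{lemma}\label{lem:profile}
There are constants $0<\eta\le1/(4k')$, $C_0\ge2$ and $c_0\ge(C_0/\eta)^2$ with the following property. Let $f(t)=\max(F(t),C_0/\sqrt c)$. Let $t_0=\inf\{t\ge0:F(t)\ge\eta\}$ if $c>c_0$, and $t_0=0$ otherwise. Put $t_1=\max(1,t_0)$.
\begin{enumerate}
\item[(a)] For $1\le t<t_0$ and $U=cf(t)$,
\begin{gather*}
\E\sum_{e\in\cE(U)}\kappa_e(t)^2\lesssim\frac{q(U)}{f(t)^2},\\
\E\,\#\Bigl\{e\in\cE(U):\ \kappa_e(t-1)\ge\frac1{2f(t)},\ |e|\ge t-1\Bigr\}\gtrsim q(U),
\end{gather*}
where $|e|$ is the duration of $e$.
\item[(b)] For $i\in\{k,k'\}$,
\begin{align*}
\E\sum_{e\in\cE(c)}\kappa_e(t_0)^2\,\one\{\kappa_e(u)\ge i\}&\lesssim\Fb(u)^i\,q(c) &&(u\ge t_0),\\
\E\,\#\{e\in\cE(c):\kappa_e(u-1)\ge k'\}&\gtrsim\Fb(u)^{k'}q(c) &&(u\ge t_1).
\end{align*}
\end{enumerate}
\end{lemma}
This is the main technical step. It is proved in \ref{app:aux} and \ref{app:profile}.

\subsection{Length and area of a cycle}
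Define
\[
H_{e,i}=c+\int_0^\infty\kappa_e(t)\one\{\kappa_e(t)\ge i\}\,dt,\qquad
\cL_i=\E\sum_{e\in\cE(c)}H_{e,i},\qquad
\cA_i=\E\sum_{e\in\cE(c)}H_{e,i}^2 .
\]
\begin{lemma}\label{lem:area}
We have $\cL_{k'}\lesssim\E[L]\lesssim\cL_k$ and $\cA_{k'}\lesssim\E[\Lambda]\lesssim\cA_k$. Moreover, summing over all excursions of the cycle,
\begin{equation}\label{eq:work}
\E\sum_e\int_0^{|e|}\kappa_e(t)\one\{\kappa_e(t)\ge k'\}\,dt\lesssim\cL_{k'} .
\end{equation}
\end{lemma}
The proof is in \ref{app:area}.

\section{Performance measures}\label{sec5}

\subsection{Mean response time}
For $i\ge1$, let
\[
\Phi_i=c+\int_0^\infty\frac{\Fb(t)^i}{F(t)+c^{-1/2}}\,dt,\qquad B_i=\int_0^\infty t\,\Fb(t)^i\,dt .
\]
\begin{theorem}\label{thm:law}
For all $b\ge1$, $\delta>0$, $c>\delta$ and $F$ with finite mean,
\[
\frac{\Phi_{k'}^2+B_{k'}}{c\,\Phi_k}\ \lesssim\ \E[W]\ \lesssim\ \frac{\Phi_k^2+B_k}{c\,\Phi_{k'}},
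\]
with constants depending only on $b$ and $\delta$. In particular, (\ref{eq:main}) holds when $\delta$ is not an integer.
\end{theorem}

\begin{proof}
Write $q=q(c)$ and
\[
J=\int_1^{t_1}\frac{dt}{f(t)},\qquad I=\int_1^{t_1}\frac{q(cf(t))}{f(t)}\,dt .
\]
Then $qJ\le I<\infty$ and $t_1\le1+J$. We have $\Fb\ge1/2$ before $t_0$, and $F+c^{-1/2}\asymp1$ from $t_0$ on. Hence
\[
\Phi_i\asymp c+J+\int_{t_1}^\infty\Fb(u)^i\,du\qquad(i=k,k').
\]
Since $1/(2f(t))\ge k'$ for $t<t_0$, the lower bound in Lemma~\ref{lem:profile}(a) and (\ref{eq:work}) give
\begin{equation}\label{eq:I}
I\lesssim\cL_{k'} .
\end{equation}

\emph{Upper bounds.} Split the integral in $H_{e,i}$ at $1$ and $t_1$. The first part is at most $c$. For the second, use $\cE(c)\subseteq\cE(cf(t))$, Minkowski's inequality, Lemma~\ref{lem:profile}(a) and the Cauchy--Schwarz inequality:
\[
\Bigl(\E\sum_{e\in\cE(c)}\Bigl(\int_1^{t_1}\kappa_e(t)\,dt\Bigr)^2\Bigr)^{1/2}
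\lesssim\int_1^{t_1}\frac{\sqrt{q(cf(t))}}{f(t)}\,dt\le\sqrt{IJ}.
\]
The third part is at most $\int_{t_1}^\infty\kappa_e(t_0)\one\{\kappa_e(u)\ge i\}\,du$, and its square is at most $2\int_{t_1}^\infty u\,\kappa_e(t_0)^2\one\{\kappa_e(u)\ge i\}\,du$. Lemma~\ref{lem:profile}(b) now yields
\[
\cL_i\lesssim q\Phi_i+\sqrt{qIJ}<\infty,\qquad \cA_i\lesssim qc^2+IJ+qB_i .
\]
For $i=k'$, (\ref{eq:I}) turns the first bound into $\cL_{k'}\lesssim q\Phi_{k'}+(q\Phi_{k'}\cL_{k'})^{1/2}$. Therefore $I\lesssim\cL_{k'}\lesssim q\Phi_{k'}\le q\Phi_k$. It follows that
\[
\cL_k\lesssim q\Phi_k,\qquad\cA_k\lesssim q(\Phi_k^2+B_k).
\]

\emph{Lower bounds.} We have $\cL_{k'}\ge qc$, and $\cL_{k'}\gtrsim qJ$ by (\ref{eq:I}). Since $\kappa_e(u-1)\ge k'$ implies $H_{e,k'}>u-1$, Lemma~\ref{lem:profile}(b) gives
\[
\cL_{k'}\gtrsim q\int_{t_1}^\infty\Fb(u)^{k'}du,\qquad
\cA_{k'}\gtrsim q\int_{t_1}^\infty(u-1)\Fb(u)^{k'}du .
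\]
Thus $\cL_{k'}\gtrsim q\Phi_{k'}$, and $\cA_{k'}\ge\cL_{k'}^2/q\gtrsim q\Phi_{k'}^2$. The last displayed integral is at least $B_{k'}-C\Phi_{k'}^2$, so
\begin{equation}\label{eq:arealow}
\cA_{k'}\gtrsim q(\Phi_{k'}^2+B_{k'}).
\end{equation}
By Lemma~\ref{lem:area}, $\E[L]<\infty$, and renewal--reward gives $\E[W]=\E[\Lambda]/(r\E[L])$. The factor $q$ cancels.
\end{proof}

\subsection{Other cancellation rules and power consumption}
A rule that inspects remaining times biases the surviving setups, even when $F$ is exponential. The Markov chain in \cite{LP} therefore corresponds to a rule that ignores them, such as cancelling the newest setup. For a fixed system, the distinction affects only the constants.

\begin{corollary}\label{cor}
If the constants may also depend on $c$, then Theorem~\ref{thm:law} holds for every rule that selects the cancelled setup from the ages and remaining times of the pending ones. For non-integer $\delta$ it reads
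\[
\E[W]\asymp1+\frac{\E[S_{\min}^2]}{1+\E[S_{\min}]},
\]
where $S_{\min}$ is the minimum of $k$ independent setup times.
\end{corollary}
\begin{proof}
The rule is used only in the case $c>c_0$ of Lemma~\ref{lem:profile}, and we may now take $c_0\ge c$. Also $\Phi_k\asymp1+\E[S_{\min}]$ and $2B_k=\E[S_{\min}^2]$.
\end{proof}

For $c=b=1$, this agrees with Welch's formula. The mean number of servers that are busy or in setup lies between $r$ and $c$. With the cost function of \cite{LP}, the energy--response time product therefore has order $c\,\E[W]$, and all our bounds carry over to it.

\section{Examples and extremal distributions}\label{sec6}

\subsection{Effect of the setup time distribution}
Let $F(t)=F_1(t/m)$, where $F_1$ is a fixed distribution with mean 1 and finite variance, and let the constants depend on $F_1$. Then $\Phi_k\asymp\Phi_{k'}$ and $B_k\lesssim m^2\lesssim\Phi_k^2$, so $\E[W]\asymp\Phi_k/c$ for every $\delta>0$. Near zero, $F_1(x)\asymp x^j$ for the Erlang distribution of order $j$, and $F_1(x)\asymp x$ for a hyperexponential distribution. Integration gives Table~\ref{tab}.

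\begin{table}[htbp]
\centering
\caption{Order of $\E[W]$, uniformly in $c$ and $m$, for fixed $b$, $\delta$ and shape $F_1$.}\label{tab}
\begin{tabular}{@{}ll@{}}
\toprule
Setup time & Order of $\E[W]$\\
\midrule
Deterministic & $1+m\,c^{-1/2}$\\
Erlang of order $j\ge2$ & $1+m\,c^{-1/2-1/(2j)}$\\
Exponential or hyperexponential & $1+m\,c^{-1}\log(c+1)$\\
\bottomrule
\end{tabular}
\end{table}

The table is consistent with the ranking observed in \cite{LP}. The differences in order come from the behavior of $F_1$ near zero. Any such $F_1$ that vanishes near zero has the deterministic order, however large its CV.

\subsection{Best and worst distributions}
If $\delta<1$, then $2B_1$ is the second moment of $F$ and $\Phi_1\le c+m\sqrt c$. For fixed $c$ and $m$, the response time then tends to infinity with the CV. The next theorem covers the remaining loads.

\begin{theorem}\label{thm:range}
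Let $\delta>1$ be a non-integer, and let $s=\lfloor\delta\rfloor$. Over all $F$ with mean $m>0$ and CV at most $v\ge0$,
\begin{align}
\sup_F\E[W]&\asymp1+\frac m{\sqrt c}+\frac mc\min\Bigl\{v^2,\Bigl(\frac mc\Bigr)^{1/s}\Bigr\},\label{eq:sup}\\
\inf_F\E[W]&\asymp1+\frac mc\times
\begin{cases}
(v^2+c^{-1/2})^{-1},&v\le2,\\
(\log v)^{-1/2},&v>2,\ s=1,\\
v^{1-s},&v>2,\ s\ge2 .
\end{cases}\label{eq:inf}
\end{align}
The constants depend only on $b$ and $\delta$, and $v=\infty$ is allowed in (\ref{eq:sup}). The lower bound in (\ref{eq:sup}) also holds for every integer $\delta=s\ge1$.
\end{theorem}

\begin{proof}
Let $S$ have distribution $F$. For non-integer $\delta$ we have $k=s+1$ and $c\,\E[W]\asymp\Phi+B/\Phi$, where $\Phi=\Phi_k$ and $B=B_k$.

\emph{Worst case.} We have $c+\frac12\int\Fb^k\le\Phi\le c+m\sqrt c$. Since $\Fb^s$ is nonincreasing, Chebyshev's integral inequality gives
\[
\frac{B}{\int\Fb^k}\le\frac{\int t\Fb}{\int\Fb}\le\frac{m(1+v^2)}2 .
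\]
For $T=m(m/c)^{1/s}$, the bound $t\Fb(t)\le m$ gives
\[
B\le T\int\Fb^k+m^2(m/T)^{k-2}=T\Bigl(\int\Fb^k+c\Bigr)\le2T\Phi .
\]
This proves the upper bound in (\ref{eq:sup}).

Deterministic setups attain the first two terms. Let $\omega$ be the minimum in (\ref{eq:sup}). We may assume $\omega\ge2$. Let $S$ equal $T=m\omega$ with probability $p=1/\omega$, and zero otherwise. Its squared CV is $\omega-1$, and $p^{s+1}T=p^sm\ge c$. Hence $\Phi\asymp p^kT$ and $B/\Phi\asymp T$, which gives the third term.

\emph{Integer $\delta$.} Use the same distribution. Now $k=s$, $k'=s+1$ and $t_0=0$. By the proof of Lemma~\ref{lem:area}, $\E[L]$ is at most $Cqc$ plus the expected time that excursions last after reaching $2c$. Given $\kappa_e$, that time has mean $\lesssim c$ if $\kappa_e(0)<s$, and mean $\lesssim c+T\kappa_e(0)$ if $\kappa_e(0)>s$.

If $\kappa_e(0)=s$, the drift is nonpositive, and it equals $-\delta$ after age $T$. Comparison with a driftless walk shows that the excursion survives a further time $u$ with probability $\lesssim\sqrt{c/u}$. The expected height of the stopped process stays $\lesssim c$. The mean remaining time is therefore $\lesssim c+\sqrt{cT}$. Lemma~\ref{lem:profile}(b) with $u=0$, together with $cT\le m^2$, gives
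\[
\E[L]\lesssim q\bigl(c+p^{s+1}T+p^s\sqrt{cT}\bigr)\lesssim q\,p^{s+1}T .
\]
By (\ref{eq:arealow}), $\E[\Lambda]\gtrsim q\,p^{s+1}T^2$. Thus $\E[W]\gtrsim T/c$.

\emph{Best case, $v\le2$.} Cantelli's inequality gives $F(m/2)\le4v^2/(1+4v^2)$, so $\Phi\gtrsim m/(v^2+c^{-1/2})$. The distribution on $\{0,m(1+v^2)\}$ with mean $m$ has $\Phi\asymp c+m/(v^2+c^{-1/2})$ and $B\lesssim m^2\lesssim\Phi^2$.

\emph{Best case, $v>2$.} Put $T=m(1+v^2)$. Since $\E(S-T)^+\le\E[S^2]/(4T)\le m/4$, H\"older's inequality gives
\[
\frac m2\le\int_{m/4}^T\Fb(t)\,dt\le B^{1/k}\Bigl(\int_{m/4}^Tt^{-1/s}dt\Bigr)^{s/k}.
\]
Thus $\sqrt B\gtrsim m/\sqrt{\log v}$ if $s=1$, and $\sqrt B\gtrsim mv^{1-s}$ if $s\ge2$. The lower bound follows from $\Phi+B/\Phi\gtrsim c+\sqrt B$.

To attain it, choose $x$ below so that the mean is $m$. For $s\ge2$, put $p=2/v^2$. Let $\Fb=1/2$ on $[0,xp^{k/2})$, let $\Fb=p$ on $[xp^{k/2},x)$, and let $\Fb=0$ afterwards. Then $px\le m\le\frac32px$ and $\E[S^2]\le\frac32px^2\le v^2m^2$. Both $\Phi-c$ and $\sqrt B$ have order $xp^{k/2}\asymp mv^{1-s}$.

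For $s=1$, put $\beta=1+\log v$. Let $\Fb=1/2$ on $[0,x\sqrt\beta)$, let $\Fb(t)=x/(2t)$ on $[x\sqrt\beta,xv^2)$, and let $\Fb=0$ afterwards. Then $x(\frac12+\log v)\le m\lesssim x\beta$ and $\E[S^2]\le\frac54x^2v^2\le v^2m^2$. Both $\Phi-c$ and $\sqrt B$ have order $x\sqrt\beta\asymp m/\sqrt{\log v}$.
\end{proof}

By (\ref{eq:inf}), the benefit of variability depends sharply on the number of spare servers. Raising the CV from $c^{-1/4}$ to 1 can reduce the setup term by a factor of order $\sqrt c$. Beyond that, the best further gain is $\sqrt{\log v}$ with one spare server, and $v^{s-1}$ with $s\ge2$.

\subsection{A hyperexponential example}
Fix $c$, $b$ and a non-integer $\delta>1$. Let $\Fb(t)=(1-p)e^{-t}+pe^{-t/T}$ with $p=T^{-1/k}$, and let $T\to\infty$. Then $m\asymp T^{s/k}$, $\E[S_{\min}]\asymp1$ and $\E[S_{\min}^2]\asymp T$. Corollary~\ref{cor} gives $\E[W]\asymp m^{1+1/s}$. Deterministic, Erlang and exponential setups with the same mean give $\E[W]\asymp m$. The family that performs best in the simulations of \cite{LP} can therefore be worst by an unbounded factor, under every rule in Corollary~\ref{cor}.

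\section{Conclusions}\label{sec7}
At fixed non-integer spare capacity, two integrals of the setup distribution determine the mean response time of the M/M/$c$/SET--BATCH queue up to a constant, uniformly in the number of servers. A larger CV makes both better and worse performance possible, and for $\delta>1$ we have found both extremes. The harmful effect requires very long and very variable setups. It does not conflict with the simulations in \cite{LP}, which use $c=20$, $m=10$ and CV at most 1.5. We have not obtained matching bounds for every distribution at integer $\delta$, or determined how the constants depend on $b$ and $\delta$.

\appendix
\section{Proofs of Section \ref{sec4}}

Unless stated otherwise, the past at a stopping time includes the marks drawn so far and no others.

\subsection{Elementary estimates}
\begin{lemma}\label{lem:walk}
The following hold conditionally on the past at a stopping time $\tau$, and also conditionally on the past and all marks.
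\begin{enumerate}
\item[(i)] If $Z(\tau)\ge c+z$ and $1\le z\le U\le c$, then $Z$ reaches $c+U$ before falling below $c$ with probability $\gtrsim z/U$.
\item[(ii)] Suppose that $r-n\ge\xi>0$ from $\tau$ until a stopping time $\tau'$. With probability at least $1-e^{-\xi z/(4c)}$, we have $Z(u)-Z(\tau)>\frac12\int_\tau^u(r-n)-z$ for all $u\in[\tau,\tau']$.
\item[(iii)] Fix $A\ge2$ and $a\in(0,1]$. Let $1\le y\le A\sqrt c$ and $0<z\le Ay$. There is an event of probability at least $\gamma(A,a)$, independent of the marks, on which $Z$ gains $z$ before losing more than $y$, within time $ay^2/c$ and with at most $2ay^2+Ay+2$ starts. On another such event, $Z$ loses $z$ before gaining more than $y$, within the same limits, unless $h$ first exceeds $\min(c-c/A,Ac/y)$.
\item[(iv)] For $\sqrt c\le U\le c$, the expected time to reach $c+U$ is $\lesssim(U^2/c)\bigl(1+(c-Z(\tau))^+/U\bigr)$.
\end{enumerate}
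\end{lemma}

\begin{proof}
The drift of $e^{\theta Z}$ is $e^{\theta Z}\psi(\theta)$, where $\psi(\theta)=\lambda(e^{\theta/b}-1)+n(e^{-\theta}-1)$. We have
\begin{equation}\label{eq:psi}
\psi(\theta)\ge-\delta\theta+\frac{r\theta^2}{2b}\quad(\theta\ge0),\qquad
\psi(\theta)\le\theta(r-n)+2c\theta^2\quad(|\theta|\le1).
\end{equation}
For (i), stop the submartingale $e^{\theta Z}$ with $\theta=2b\delta/r$. The probability is at least $(e^{\theta z}-1)/(e^{\theta(U+1)}-1)$. For (ii), apply the maximal inequality to the supermartingale $\exp(-\theta Z+\frac\theta2\int(r-n))$ with $\theta=\xi/(4c)$.

For (iii), generate completions by thinning a Poisson process of rate $c$. The increments of $Z$ are at least those of the walk with constant service rate $c$. While $h$ obeys the stated bound, they are at most those of the walk with service rate $\max(c/A,c-Ac/y)$. With space scaled by $y$ and time by $y^2/c$, these walks have bounded drift, and variance bounded above and below. For large $y$, apply Donsker's theorem, and bound the starts by the law of large numbers for arrivals. For bounded $y$, prescribe a run of arrivals or a run of completions.

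For (iv), put $x=(Z-c)/U$. By (\ref{eq:drift}), its drift is at least $(c/U^2)(x^--\delta)$. By (\ref{eq:psi}), the drift of $e^{\beta x}$ is at least $(c/U^2)e^{\beta x}$ for a large constant $\beta$. Hence $x+Ce^{\beta x}$ has drift at least $c/U^2$ for large $C$, and optional stopping applies.
\end{proof}

\subsection{Proof of Lemma \ref{lem:cycle}}\label{app:cycle}
\begin{proof}
We first show that an excursion which has just reached $c+\ell$ is the last such excursion of the cycle with probability $\gtrsim1$. Let $c\ge2$, so that $\ell\ge2$. During an excursion, $n$ does not decrease. If $\ell<c$, then $n\le c-\ell$ implies drift at least $\sqrt c$. By Lemma~\ref{lem:walk}(ii), the excursion therefore ends with $n>c-\ell$ with probability $\gtrsim1$. If $\ell=c$, this is automatic.

The inequality $n>c-\ell$ persists while $N>c-\ell$. By Lemma~\ref{lem:walk}(iii), with probability $\gtrsim1$ the process $Z$ then falls below $c-\ell+2$ before reaching $c+\ell$. At that moment, at most $b$ arrivals followed by two completions end the cycle. This has probability $\gtrsim1$, since $n\ge c-\ell+1\gtrsim c$. For $c=1$, only this last step is needed. The geometric tail follows, and (c) then follows from Lemma~\ref{lem:walk}(i).

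Call the period from the start of the cycle, or from the end of a member of $\cE(\ell)$, until the next visit to $c+\ell$ an \emph{ascent}. All time with $Z<c$ lies in ascents, and the number of ascents begun in the cycle has bounded mean. Each begins with $Z\ge c-\ell$, and so has mean length $\lesssim1$ by Lemma~\ref{lem:walk}(iv). From an arbitrary state, the bound is $\lesssim\sqrt c$. Starts occur only at arrivals that find $Z<c$. This proves (a) and the first part of (b).

For $w=(Z-c)/\sqrt c$, the drift of $e^{-w}$ is at most $e^{-w}(2+\delta-w^-)\lesssim1$. By optional stopping, an ascent reaches $w\le-x$ with probability $\lesssim e^{-x}$. Finally, $M\le c-\min N$, because $n=N$ at the start of the cycle and after every decrease of $n$.
\end{proof}

We shall often use the following consequence of (a). If a property of $e\in\cE(U)$ is decided by the time $e$ reaches $c+U$, then
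\begin{equation}\label{eq:count}
\E\,\#\{e\in\cE(U)\text{ with the property}\}\lesssim\Prob(\text{there is such an }e).
\end{equation}

\subsection{Three auxiliary lemmas}\label{app:aux}
In the first two lemmas, $\mathcal I$ is an interval between two stopping times. Probabilities are conditional on the past at its beginning, and later marks are numbered in the order of use.

\begin{lemma}\label{lem:marks}
Let $0\le i\le k'$. Suppose that, given all marks, the expected number of further starts in $\mathcal I$ is at most $R\ge1$ from every stopping time. Suppose that an event $D$ has probability at most $\pi$ whenever $i$ specified marks are conditioned to exceed $u$. Then
\[
\Prob(D\text{ occurs and at least }i\text{ marks used in }\mathcal I\text{ exceed }u)\lesssim(R\Fb(u))^i\sqrt\pi .
\]
\end{lemma}
\begin{proof}
The case $i=0$ is trivial. By repeated use of Markov's inequality, given all marks, $\mathcal I$ contains at least $j$ starts with probability $\lesssim e^{-\gamma j/R}$. Take a union bound over the $i$ indices, with $j$ the largest. The Cauchy--Schwarz inequality bounds the sum by $C\Fb(u)^i\sqrt\pi\sum_jj^{i-1}e^{-\gamma j/(2R)}$.
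\end{proof}

Fix $t$ with $\phi=F(t)>0$, and call a start \emph{short} if its mark is at most $t$. The \emph{scales} are the numbers $y=2^jy_0$, $j\ge0$, where $y_0=2k'\lceil1/\phi\rceil$. A \emph{$y$-climb} is a passage of $Z$ from below $c-y$ to its next visit to $c$ that contains at most $2y$ short starts. Let $\varepsilon\le r/(64c)$ be a positive constant, to be fixed below.

\begin{lemma}\label{lem:climb}
Suppose that $h\le\varepsilon c\phi$ on $\mathcal I$ and that, given all marks, the expected time in $\mathcal I$ with $Z<c$ is at most $T$. Then $\mathcal I$ contains a $y$-climb with probability $\lesssim(cT/y^2)e^{-\gamma y\phi}$, where $\gamma$ does not depend on $\varepsilon$. This remains true if at most $k'$ specified marks are conditioned to exceed some $u\ge t$.
\end{lemma}
\begin{proof}
Consider the upcrossings from below $c-y$ to $c-y/2$. During each, either the martingale part of $Z$ or its integrated drift gains $y/4$. The martingale has variance rate at most $2c$, and the drift is at most $c\phi$. The expected number of upcrossings in $\mathcal I$ is therefore $\lesssim cT/y^2+c\phi T/y$.

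Every climb contains the end of an upcrossing. From that stopping time, consider a period of length $16y/(r\phi)$. The drift contributes at most $y/4$ in this period. If the climb finishes within it, the martingale gains $y/4$, which has probability at most $e^{-\gamma y\phi}$ by (\ref{eq:psi}). Otherwise, either fewer than $\lceil8y/\phi\rceil$ batches form in the period, or at most $2y$ of the next $\lceil8y/\phi\rceil$ marks are short. The expected number of these marks that are short is at least $7y$, even under the conditioning. Both events have probability at most $e^{-\gamma y}$ by Chernoff's bound. Sum over the upcrossings, and absorb the factor $1+y\phi$ into the exponential.
\end{proof}

Assume now that $\ell\le2\sqrt c$ and $\phi\ge C_0/\sqrt c$, with $C_0$ so large that $\ell\le\varepsilon c\phi$ and $y_0\le\ell/6$. Put $U=c\phi$.

For a scale $y\le\ell/6$, a \emph{trial} begins at the first time $\tau$, after the previous trial of that scale has ended, at which
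\[
c-2y\le Z<c,\qquad h\le\varepsilon c\phi,\qquad\text{no pending setup has remaining time above }t .
\]
It ends when $Z<c-5y$, and so lies within one cycle. Throughout the trial, $h\le\max(h(\tau),5y)\le\varepsilon c\phi$. The next lemma shows that one number, known at $\tau$, controls the chance of reaching $c+U$ from both sides.

\begin{lemma}\label{lem:trial}
There is a number $g>0$, determined by the past at $\tau$, with the following properties.
\begin{enumerate}
\item[(a)] From any stopping time in the trial at which $Z\le c$, the level $c+U$ is reached within the trial with probability $\lesssim y\phi\,g$.
\item[(b)] Let $\tau_1\le\tau+2y^2/c$ be a stopping time in the trial with $Z(\tau_1)=c+y$ and at most $C_1y^2\phi$ short starts in $(\tau,\tau_1]$. Then the current excursion reaches $c+U$ with probability at least $\gamma(C_1)\,g/(y\phi)^2$.
\item[(c)] Given all marks, from any stopping time in the trial, the expected remaining time in it with $Z<c$ is $\lesssim(y^2/c)e^{C\varepsilon y\phi}$, where $C$ does not depend on $\varepsilon$.
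\end{enumerate}
\end{lemma}

\begin{proof}
For $u\ge\tau$, let $\nu(u)$ be $c$ minus the number of setups pending at $\tau$ that are due after time $u$. This function is nondecreasing, equals $c$ for $u\ge\tau+t$, and satisfies $\nu-5y\ge c/2$. During the trial,
\begin{equation}\label{eq:sandwich}
\nu(u)-5y\le n(u)\le\nu(u)+\#\{\text{short starts in }(\tau,u]\}.
\end{equation}
The upper bound holds because a new setup that finishes by $\tau+t$ is short. For the lower bound, fix $u$ and follow, from $\tau$ to $u$, the quantity $\min(N,c)$ minus the number of pending setups due after $u$. It starts at no less than $\nu(u)-2y$ and ends at $n(u)$. By the cancellation rule, it can decrease only when no pending setup is due after $u$. It then equals $\min(N,c)\ge c-5y$.

Let $X$ be the walk that jumps by $1/b$ at rate $\lambda$ and by $-1$ at rate $\nu(\cdot)-5y$. Let $G(u,z)$ be the probability that $X$, started from zero at time $u$, reaches
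\[
V=\frac{c}{4y^2\phi}\le\frac U4
\]
before falling below $-z$. Since $\nu$ is nondecreasing, $G$ is nonincreasing in $u$. Stopping when $X$ falls below $-z$ therefore gives $G(u,z+z')\le G(u,z)+G(u,z')$. Hence $G(u,z)\le(1+z/y)G(u,y)$. Put $T=2y^2/c$ and
\[
g=y/V+G(\tau+T,y).
\]

(a) Start $X$ at the given stopping time. By (\ref{eq:sandwich}), it can be coupled to dominate the increments of $Z$ during the trial. For $Z$ to reach $c+U$, the walk must reach $U$ before falling below $-5y$. Let $\Xi$ be its maximum during the first $T$ time units. Then $\E[\Xi]\lesssim y+c\phi T\lesssim y^2\phi$. If $\Xi<V$, the walk must afterwards gain $V$ before losing more than $5y+\Xi$. The probability is thus at most
\[
\E[\Xi]/V+(6+\E[\Xi]/y)\,G(\tau+T,y)\lesssim y\phi\,g .
\]

(b) No setup starts during the rest of the excursion. By (\ref{eq:sandwich}), the increments of $Z$ then dominate those of the walk $X^+$ with service rate $\nu^+=\min(c,\nu+C_1y^2\phi)$. Tilt this walk exponentially with parameter
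\[
\theta=2(C_1y^2\phi+5y+b\delta)/r,
\]
which satisfies $\theta(V+1)\le C(C_1)$. The tilted walk has arrival rate $\lambda e^{\theta/b}\ge\lambda$ and service rate $\nu^+e^{-\theta}\le\nu-5y$. It therefore reaches $V$ before falling below $-y$ with probability at least $G(\tau_1,y)\ge G(\tau+T,y)$.

The likelihood ratio is $\exp(\theta X^+-\int\psi(\theta))$, where $\psi$ is evaluated with $n=\nu^+\le c$. Since $\theta\ge2b\delta/r$, (\ref{eq:psi}) gives $\psi(\theta)\ge0$. The ratio is thus at most $e^{\theta(V+1)}$ on this event. It follows that the excursion reaches $c+y+V$ with probability at least $\gamma(C_1)G(\tau+T,y)$. Apply Lemma~\ref{lem:walk}(i) from that level, and also directly from $c+y$. The larger of the two bounds is at least $\gamma(C_1)(V/U)g$, and $V/U=1/(2y\phi)^2$.

(c) Put $y_1=\min(y,1/(\varepsilon\phi))$, so that $h\le\min(c/2,c/y_1)$. From any state with $Z<c$, apply the second event of Lemma~\ref{lem:walk}(iii) at scale $y_1$, with $A=2$, up to $\lceil5y/y_1\rceil$ times. The trial ends within time $6y^2/c$ with probability $\gtrsim e^{-C\varepsilon y\phi}$. After a failure, repeat from the next time at which $Z<c$.
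\end{proof}

\subsection{Proof of Lemma \ref{lem:profile}}\label{app:profile}
\begin{proof}
The constants are chosen in the order $\varepsilon$, $C_0$, $\eta$, $c_0$, with $c_0$ large enough that $\ell\le2\sqrt c$ for $c>c_0$. In Steps 1 and 2 we keep the setting of Lemma~\ref{lem:trial}, and the constants do not depend on $C_0$.

The events of Lemma~\ref{lem:walk}(iii) are independent of the marks. By Markov's inequality, at the cost of a factor $1/2$ in probability we may also require on them that
\begin{equation}\label{eq:shorts}
\#\{\text{short starts}\}\le2\phi\,(2ay^2+Ay+2).
\end{equation}
In a trial, the first event thus produces, with probability $\gtrsim1$, a time $\tau_1$ as in Lemma~\ref{lem:trial}(b). Distinct trials of one scale contain distinct excursions. Hence
\begin{equation}\label{eq:sumg}
\E\sum_{\text{trials of scale }y}g\ \lesssim\ (y\phi)^2q(U).
\end{equation}

\emph{Step 1: a tail bound.} Let $K$ be the current number of pending setups with remaining time above $t$. Let the excursion $e$ begin at time $\sigma$. Let $\alpha\le\sigma$ be the last time at which $K$ jumped from 0 to 1, or let $\alpha=\sigma$ if $K(\sigma)=0$. Define the \emph{depth} $d_e=c-N(\alpha-)$.

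While $K>0$, the cancellation rule makes $\min(N,c)-K$ nondecreasing, and every short start increases it by one. Therefore
\begin{equation}\label{eq:depth}
\kappa_e(t)+\#\{\text{short starts in }[\alpha,\sigma]\}\le d_e,\qquad N\ge c-d_e\ \text{ on }[\alpha,\sigma].
\end{equation}
The \emph{class} of $e$ is the smallest scale $y$ with $d_e\le2y$. If $y>y_0$, a $y$-climb begins just before $\alpha$ and ends by $\sigma$. Call $e$ \emph{good} if $h\le\varepsilon c\phi$ from the start of the cycle until $\sigma$. We claim that, for $i\in\{0,k,k'\}$ and $u\ge t$,
\begin{equation}\label{eq:tail}
\E\,\#\{\text{good }e\in\cE(U)\text{ of class }y:\kappa_e(u)\ge i\}\lesssim\bigl(\Fb(u)/\phi^3\bigr)^ie^{-\gamma y\phi}q(U).
\end{equation}
Note that $\kappa_e(u)\ge i$ requires $i$ marks above $u$ to be drawn in $[\alpha,\sigma]$.

Let $y\le\ell/6$. Just before $\alpha$, the conditions for beginning a trial of scale $y$ hold, so one is in progress. By (\ref{eq:depth}), it contains all of $e$. In each trial, let $\tau'$ be the first time by which it has contained $i$ marks above $u$ and, if $y>y_0$, a $y$-climb. Then $Z(\tau')\le c$, and $\tau'\le\sigma$ in the trial containing $e$.

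By Lemmas~\ref{lem:trial}(c) and~\ref{lem:climb}, we may apply Lemma~\ref{lem:marks} with
\[
R\lesssim y^2e^{C\varepsilon y\phi},\qquad\pi\lesssim e^{(C\varepsilon-\gamma)y\phi}.
\]
For $y=y_0$ we take $\pi=1$, as $y_0\phi\lesssim1$. Fix $\varepsilon$ small enough that $\tau'$ occurs with probability $\lesssim(y^2\Fb(u))^ie^{-\gamma y\phi}$. Now (\ref{eq:tail}) follows from Lemma~\ref{lem:trial}(a) at $\tau'$, (\ref{eq:sumg}) and (\ref{eq:count}), after powers of $y\phi$ are absorbed into the exponential.

For $y>\ell/6$, let $\mathcal I$ be the cycle, stopped when $h$ first exceeds $\varepsilon c\phi$. By Lemma~\ref{lem:cycle}, Lemmas~\ref{lem:climb} and~\ref{lem:marks} apply with $T\lesssim1$ and $R\lesssim c^{3/2}\lesssim y^3$. Since $q(U)\gtrsim\ell/U\gtrsim1/(y\phi)$, we again obtain (\ref{eq:tail}).

\emph{Step 2: one scale accounts for half of $\cE(U)$.} If some excursion is not good, then $M>\varepsilon c\phi$. Since $\kappa_e\le M$, Lemma~\ref{lem:cycle} and H\"older's inequality give
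\begin{equation}\label{eq:bad}
\E\sum_{e\in\cE(U)\text{ not good}}\Bigl(1+\frac{\kappa_e(t)^2}c\Bigr)\lesssim e^{-\gamma\phi\sqrt c},
\qquad\text{whereas}\quad q(U)\gtrsim\frac1{\phi\sqrt c}.
\end{equation}
By (\ref{eq:tail}) with $i=0$, there is a scale $y_*\lesssim1/\phi$ such that good excursions of larger class contribute at most $q(U)/4$ to $q(U)$. Fix $C_0$ so large that $y_*\le\ell/6$ and that excursions which are not good also contribute at most $q(U)/4$. Every remaining excursion lies in a trial of scale $y_*$. By (\ref{eq:count}) and Lemma~\ref{lem:trial}(a),
\begin{equation}\label{eq:cover}
\E\sum_{\text{trials of scale }y_*}g\ \gtrsim\ q(U).
\end{equation}

\emph{Step 3: proof of (a).} Suppose first that $F(t)\ge C_0/\sqrt c$, so that $f(t)=\phi<\eta$. The upper bound follows from $\kappa_e(t)\le d_e$, (\ref{eq:tail}) with $i=0$, and (\ref{eq:bad}).

For the lower bound, consider a trial of scale $y=y_*$. In it, $h\lesssim c/y$. Use Lemma~\ref{lem:walk}(iii) and (\ref{eq:shorts}) twice, first to lose $y$ and then to rise to $c+y$. This has probability $\gtrsim1$, stays within the trial, and takes time at most $2y^2/c<1$. If $a$ and $\eta$ are small enough, the rise contains at most $y/2$ short starts.

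During the rise, starts outnumber cancellations by at least $y$. Hence the excursion in progress at its end has $\kappa_e(t-1)\ge y/2\ge1/(2f(t))$. By Lemma~\ref{lem:trial}(b) and (\ref{eq:cover}), the expected number of such excursions in $\cE(U)$ is $\gtrsim q(U)$.

If $F(t)<C_0/\sqrt c$, then $U=C_0\sqrt c$ and $q(U)\asymp1$. The upper bound follows from $\kappa_e\le M$ and Lemma~\ref{lem:cycle}. For the lower bound, use the same rise with $y=\ell$, from the start of the cycle to $c+\ell$, and then Lemma~\ref{lem:walk}(i).

In both cases, the drift is at least $1/(4f(t))$ until age $t-1$. Apply Lemma~\ref{lem:walk}(ii) with $z=U$ when $c+U$ is reached. It gives $|e|\ge t-1$ with conditional probability at least $1-e^{-1/16}$.

\emph{Step 4: proof of (b) for $c>c_0$.} Take $t=t_0$, so that $\phi\ge\eta$ and $q(U)\asymp q(c)$. For good excursions, multiply (\ref{eq:tail}) by $4y^2$ and sum over the scales. For the others, apply Lemma~\ref{lem:marks} to the cycle with $D=\{M>\varepsilon c\phi\}$. By (\ref{eq:count}), their contribution is
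\[
\lesssim c^2\bigl(c^{3/2}\Fb(u)\bigr)^ie^{-\gamma\sqrt c}\lesssim\Fb(u)^i/\sqrt c\lesssim\Fb(u)^iq(c).
\]

For the lower bound, note that $y_*\lesssim1$. In a trial of this scale, prescribe $k'$ completions and then only arrivals until $Z=c+y_*$, all within time $2y_*^2/c$. Require the first $k'$ marks to exceed $u$. This has probability $\gtrsim\Fb(u)^{k'}$, and none of these setups is cancelled. Lemma~\ref{lem:trial}(b), Lemma~\ref{lem:walk}(i) and (\ref{eq:cover}) complete the bound.

\emph{Step 5: proof of (b) for $c\le c_0$.} Here $q(c)\asymp1$. The upper bound follows from (\ref{eq:count}) and Lemma~\ref{lem:marks} with $\pi=1$. For the lower bound, prescribe $c-\ell$ completions at the start of the cycle and then $2bc$ arrivals, all within one time unit. Require the first $k'$ marks to exceed $u$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:area}}\label{app:area}
\begin{proof}
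The \emph{peak} of $e\in\cE(c)$ is its part after the first visit to $2c$. Run the process over successive cycles, and call the intervals between peaks \emph{gaps}. Write $q=q(c)$.

\emph{Gaps.} From any stopping time in a gap, its expected remaining length is $\lesssim c$ by Lemma~\ref{lem:walk}(iv). The drift of $Z$ is $h-\delta$ and $0\le Z\le2c$, so the expected remaining integral of $h$ is also $\lesssim c$. Because this bound holds at all stopping times, the integral of $h$ over a gap has conditional second moment $\lesssim c^2$.

The first $j$ cycles meet at most $jq+1$ gaps in expectation, and whether a gap is met is known at its beginning. Sum over these gaps, divide by $j$, and let $j\to\infty$. Per cycle, gaps contribute $\lesssim qc$ to the expected length and to the expected integral of $h$, and $\lesssim qc^2$ to the expected area. Likewise, if $D_e$ is the integral of $h$ over the part of $e$ before its peak, then
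\begin{equation}\label{eq:gap}
\E\sum_{e\in\cE(c)}D_e\lesssim qc,\qquad\E\sum_{e\in\cE(c)}D_e^2\lesssim qc^2 .
\end{equation}
Since $h=\kappa_e$ during an excursion, splitting into gaps and peaks proves (\ref{eq:work}).

\emph{Peaks, upper bounds.} At age $t$ of $e$, let $Y=Z+\int_t^\infty(\kappa_e(u)-k+1)^+du$. Its drift is at most $k-1-\delta<0$, and the drift of $Y^2$ is at most $2(k-1-\delta)Y+2c$. At the start of the peak, $Y\le2H_{e,k}$. By optional stopping, the peak has conditional mean length $\lesssim H_{e,k}$ and conditional mean area $\lesssim H_{e,k}^2$. Adding the gaps gives both upper bounds.

\emph{Peaks, lower bounds.} Define $\tilde H_e$ like $H_{e,k'}$, but integrate only over ages after the start of the peak. Then $\tilde H_e\ge c$ and $H_{e,k'}\le\tilde H_e+D_e$. While $\kappa_e\ge k'$, the drift is at least $(1-\delta/k')\kappa_e\ge k'-\delta$. By Lemma~\ref{lem:walk}(ii) with $z=c$, the peak reaches a level $c+x$ with $x\gtrsim\tilde H_e$, with probability $\gtrsim1$.

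From that level, the process $Z-c+1$ has drift at least $-\delta$, and its square has drift at least $-2\delta(Z-c+1)$. The remaining mean length is therefore at least $x/\delta$, and the remaining mean area is at least $x^2/(2\delta)$. Optional stopping is justified because, given $\kappa_e$, the process becomes a walk with negative drift and bounded jumps after a fixed time. Thus $\E[L]\gtrsim\E\sum\tilde H_e$ and $\E[\Lambda]\gtrsim\E\sum\tilde H_e^2$. By (\ref{eq:gap}) and $\tilde H_e\ge c$, we may replace $\tilde H_e$ by $H_{e,k'}$.
\end{proof}

\end{document}
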